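# Elicitation Frontiers for Learning with Multi-Observation Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many real numbers a model must output in order to learn a statistic of the label distribution, when the loss may use $m$ independent labels for each input. Casalaina-Martin et al. (2017) called this trade-off the *elicitation frontier*, and left open how to prove lower bounds when there are several outputs and several observations. We give a general method for such bounds and use it to determine the frontier of every rank-weighted statistic, a class that contains all spectral and distortion risk measures. Finitely many outputs suffice exactly when the weight function is piecewise polynomial of degree at most $m$. The optimal number is then the number of knots plus one, or the number of knots for a step function, and it is attained by a loss that sorts the observations. We also show that no number of observations saves even one output for Shannon entropy, determine the frontier of every central moment for $m\ge2$, and prove that norms of order above $m$ need polynomially many outputs.

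## 1 INTRODUCTION

Many learning tasks ask for something other than the conditional mean of the label. One may want the average of the worst outcomes, a robust measure of spread, the expected best of several attempts, or an entropy. The usual approach is to design a loss whose minimizer determines the statistic. The dimension of this minimizer, called the number of *reports*, is the number of functions that the model has to learn. With one label per input it can be large, and even infinite.

Often, however, several independent labels are available for the same input. They may come from different annotators, repeated simulations, or repeated samples of a generative model. Casalaina-Martin et al. (2017) showed that a loss which uses them jointly can need far fewer reports. For example, the Euclidean norm of a distribution on $N$ outcomes needs $N-1$ reports with one observation, and one report with two.

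It is much harder to show that additional observations do *not* help. With one observation, the distributions that share an optimal report form a convex set, and lower bounds come from linear algebra. With one report, they lie on an algebraic hypersurface whose degree can be examined. Neither argument covers $d\ge2$ reports together with $m\ge2$ observations, and Casalaina-Martin et al. left this case open.

We develop lower bounds for all $d$ and $m$, along with losses that match them. Our contributions are as follows.

1. **Exact frontier.** We determine the optimal number of reports for every rank-weighted statistic and every $m$. For instance, expected shortfall needs two reports and the trimmed mean needs three, however many observations are used.

2. **An optimal loss.** The upper bound is attained by an explicit loss computed from the sorted observations. Its excess risk controls the error of the reports.

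3. **A lower bound method.** We show that some level set of the statistic must contain an algebraic set of small codimension and low degree. We then give ways to rule this out.

4. **Entropy, norms and moments.** Shannon entropy on $N$ outcomes needs $N-1$ reports for every $m$. A norm of order above $m$ needs $N^{\Omega(1/m)}$ reports, and $\Omega(N/m)$ under a rank condition. The $j$-th central moment needs exactly two reports when $2\le m<j$.

5. **Other classes of losses.** The lower bounds also hold for all convex losses, with no further regularity assumption. For direct elicitation they hold for arbitrary losses.

### 1.1 Related work

Elicitation complexity was introduced by Lambert et al. (2008) and developed by Frongillo and Kash (2021). Much is known for one observation. Expected shortfall is not elicitable (Gneiting, 2011), the mean is the only elicitable spectral risk measure (Ziegel, 2016), and means and quantiles are essentially the only elicitable distortion risk measures (Kou and Peng, 2016; Wang and Ziegel, 2015). Fissler and Ziegel (2016, 2021) elicit finite mixtures of expected shortfalls, and trimmed means, jointly with quantiles. Frongillo and Kash (2021) give matching lower bounds for such mixtures, and also treat entropies and norms. Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021) bound the dimension of convex surrogates by selecting subgradients, an idea that we also use.

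The closest work is that of Casalaina-Martin et al. (2017), who introduced multi-observation losses and their connection to real algebraic geometry. They showed that with one report the $j$-norm needs $j$ observations. They also elicited the $j$-th central moment with about $\sqrt j$ reports and $\sqrt j$ observations. Frongillo et al. (2019) study regression with such losses, and Han et al. (2025) show that higher-order Gini indices are elicitable from several observations.

Our loss uses the fact that sorting a random sample and weighting it by rank gives an unbiased estimate of a rank-weighted functional of the population. This fact underlies L-moments (Hosking, 1990), and Reddi et al. (2019) use its finite-population form to build ordered weighted losses for large output spaces. We combine a truncated version of it with Fissler and Ziegel's device of adding a sufficiently large quantile loss.

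## 2 PRELIMINARIES AND NOTATION

Let $\mathcal P$ be a convex class of distributions on an outcome space $\mathcal Y$. We use two classes. The class $\mathcal D$ consists of the distributions on $[0,1]$ with a continuous, strictly positive density. The class $\Delta_N$ consists of the distributions with full support on $N\ge2$ outcomes. Our lower bounds carry over to any larger class.

A *statistic* is a map $\Gamma:\mathcal P\to\mathbb R$. For $y\in\mathbb R^m$, we write $y_{[1]}\ge\dots\ge y_{[m]}$ for its sorted entries. We write $a_+=\max\{a,0\}$, and $\mathbb I$ for an indicator.

An *$m$-observation loss with $d$ reports* is a function $\ell:\mathcal R\times\mathcal Y^m\to\mathbb R$, where $\mathcal R\subseteq\mathbb R^d$ and $m\ge1$. Its risk is
$$L(r,P)=\mathbb E_{Y\sim P^m}\,\ell(r,Y).$$
Losses and identification functions are assumed integrable under $P^m$ for every $P\in\mathcal P$.

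**Definition 1.** Let $\hat\Gamma:\mathcal P\to\mathcal R$.

- The loss $\ell$ *elicits* $\hat\Gamma$ if $\hat\Gamma(P)$ is the unique minimizer of $L(\cdot,P)$ for every $P$.
- The map $\hat\Gamma$ is *$m$-identifiable* if for each $r$ in its range there is $v_r:\mathcal Y^m\to\mathbb R^d$ such that $\hat\Gamma(P)=r$ if and only if $\mathbb E_{P^m}v_r=0$.
- The map $\hat\Gamma$ is *continuous* if, on mixtures of any finitely many distributions, it is continuous in the mixture weights.

**Definition 2.** A statistic $\Gamma$ is *$(d,m)$-elicitable* if $\Gamma=\psi\circ\hat\Gamma$, where $\psi$ is an arbitrary function and $\hat\Gamma$ is continuous, $m$-identifiable, and elicited by an $m$-observation loss with $d$ reports. We write $d_m(\Gamma)$ for the least such $d\ge0$, or $\infty$ if there is none.

The sequence $d_1\ge d_2\ge\cdots$ is the elicitation frontier. Identifiability is the standard condition that prevents many numbers from being encoded in one. The next observation explains why we also require continuity.

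**Lemma 1.** *If continuity is omitted from Definition 2, every statistic on $\Delta_N$ is $(1,2)$-elicitable.*

*Proof.* Take a bijection $r\mapsto p^r$ from $\mathbb R$ to $\Delta_N$, and let $e_y$ denote a standard basis vector. The loss $\|p^r-e_{y_1}\|^2$ elicits the inverse bijection. The function $\langle e_{y_1}-p^r,e_{y_2}-p^r\rangle$ identifies it, because its mean under $p$ is $\|p-p^r\|^2$. ∎

We also consider two notions that do not mention identifiability.

**Definition 3.** A statistic $\Gamma$ is *convexly $(d,m)$-elicitable* if there are a function $\psi$ and an $m$-observation loss, convex in $r\in\mathcal R=\mathbb R^d$, such that each $L(\cdot,P)$ has a minimizer and all its minimizers satisfy $\psi(r)=\Gamma(P)$. It is *scalar $m$-elicitable* if it is a function of a continuous real-valued map elicited by some $m$-observation loss.

## 3 RANK-WEIGHTED STATISTICS AND THEIR FRONTIER

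For $P\in\mathcal D$, let $S_P(x)=P(Y>x)$. A bounded Borel function $g$ on $[0,1]$ defines the *rank-weighted statistic*, or L-functional,
$$T_g(P)=\int_0^1 g(S_P(x))\,dx.$$
If $g$ is nondecreasing with $g(0)=0$ and $g(1)=1$, this is a distortion risk measure. If $g$ is also concave, it is a spectral risk measure. We impose neither condition.

Substituting $s=S_P(x)$ gives $T_g(P)=\int_0^1 g(s)\,|(S_P^{-1})'(s)|\,ds$. Hence $T_g$ is continuous, and it is unchanged when $g$ is modified on a null set. We identify functions that agree almost everywhere.

**Definition 4.** A point $u\in(0,1)$ is an *$m$-knot* of $g$ if $g$ is not a polynomial of degree at most $m$ on any neighborhood of $u$. The number of $m$-knots, possibly infinite, is denoted by $k_m(g)$.

Thus $k_m(g)$ is finite exactly when $g$ consists of finitely many polynomial pieces of degree at most $m$. Jumps between pieces are allowed. We call $g$ a *step function* if it consists of finitely many constant pieces.

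**Theorem 1 (Frontier).** *For every bounded Borel $g$ and every $m\ge1$,*
$$d_m(T_g)=\begin{cases}k_m(g)&\text{if $g$ is a step function},\\ k_m(g)+1&\text{otherwise.}\end{cases}$$
*In particular, $d_m(T_g)=\infty$ when $k_m(g)=\infty$.*

The upper bound is proved in Appendix A and the lower bound in Appendix D. Observations pay for the degree of $g$, reports pay for its knots, and neither can replace the other. Table 1 gives examples.

| Statistic | $g(s)$ | $d_m$ |
|---|---|---|
| Quantile | $\mathbb I(s>u)$ | $1$ |
| Interquartile range | $\mathbb I(1/4<s\le3/4)$ | $2$ |
| Expected shortfall | $\min\{s/u,1\}$ | $2$ |
| Trimmed mean, $u<1/2$ | $\min\{(s-u)_+/(1-2u),1\}$ | $3$ |
| Gini mean difference | $2s(1-s)$ | $\infty$ if $m=1$, else $1$ |
| Expected maximum of $j$ draws | $1-(1-s)^j$ | $\infty$ if $m<j$, else $1$ |
| Expected maximum of two draws from the upper tail | $1-(1-s/u)_+^2$ | $\infty$ if $m=1$, else $2$ |
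| Proportional hazards risk, $0<\gamma<1$ | $s^\gamma$ | $\infty$ |

*Table 1: Consequences of Theorem 1. Here $0<u<1$.*

### 3.1 A loss based on sorting

Write a polynomial $\pi$ of degree at most $m$ in the Bernstein basis:
$$\pi(s)=\sum_{i=0}^m b_i\binom mi s^i(1-s)^{m-i}.$$
For $a\in[0,1]$, define the truncated ordered weighted sum
$$W_\pi(a,y)=b_0a+\sum_{i=1}^m(b_i-b_{i-1})\min\{y_{[i]},a\}.$$

**Lemma 2.** *For every $P\in\mathcal D$, $\ \mathbb E_{P^m}W_\pi(a,Y)=\int_0^a\pi(S_P(x))\,dx$.*

Suppose that $g$ has finitely many $m$-knots $u_1,\dots,u_k$. We can then write
$$g(s)=\pi_0(s)+\sum_{j=1}^k\big(c_j+\pi_j(s)\big)\,\mathbb I(s>u_j),$$
where every $\pi_j$ has degree at most $m$, and $\pi_j(u_j)=0$ for $j\ge1$. Let $g^\circ$ be the same expression without the jumps $c_j$, and let $q_j=S_P^{-1}(u_j)$. Then
$$T_g(P)=T_{g^\circ}(P)+\sum_{j=1}^k c_jq_j.\tag{1}$$

Put $M=\sup|g^\circ|$. Choose $\Lambda\ge0$ such that $|\pi_j(s)|\le\Lambda|s-u_j|$ on $[0,1]$ for all $j\ge1$. Algorithm 1 defines a loss for the $k$ quantiles and $T_{g^\circ}$.

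> **Algorithm 1: Sorted-sample loss**
>
> **Input:** a report $(a,z)\in[0,1]^k\times[-M,M]$ and observations $y_1,\dots,y_m$.
>
> 1. Sort the observations.
> 2. Compute $A(a,y)=W_{\pi_0}(1,y)+\sum_{j=1}^kW_{\pi_j}(a_j,y)$.
> 3. Return
> $$\ell((a,z),y)=z^2-2zA(a,y)+(2M\Lambda+1)\sum_{j=1}^k\Big(u_ja_j+\frac1m\sum_{i=1}^m(y_i-a_j)_+\Big).$$

Once the Bernstein coefficients are stored, this takes $O(m\log m+(k+1)m)$ operations.

**Theorem 2 (Regret bound).** *Let $P\in\mathcal D$ and $z^*=T_{g^\circ}(P)$. The loss of Algorithm 1 satisfies*
$$L((a,z),P)-L((q,z^*),P)\ \ge\ (z-z^*)^2+\sum_{j=1}^k\int_{q_j}^{a_j}(u_j-S_P(x))\,dx.$$
*The $j$-th integral is positive unless $a_j=q_j$. Hence the loss elicits $(q,z^*)$.*

Both results are proved in Appendix A. For continuous $g$ we have $z^*=T_g(P)$. In a regression problem, averaging Theorem 2 over inputs then bounds the mean squared error for the conditional statistic by the excess risk.

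## 4 LOWER BOUNDS

We restrict a statistic to an *affine family* $(P_t)_{t\in\Omega}$. Here $\Omega\subseteq\mathbb R^n$ is open, each $P_t$ belongs to $\mathcal P$, and $P_t$ depends affinely on $t$. On such a family, every expectation over $m$ observations is a polynomial in $t$ of degree at most $m$.

**Definition 5.** For $d<n$, a *$(d,m)$-patch* is a set
$$Z=\{t\in O:V_1(t)=\dots=V_d(t)=0\}$$
of dimension at least $n-d$, where $O\subseteq\mathbb R^n$ is an open box and the $V_i$ are real polynomials of degree at most $m$.

The dimension requirement is not automatic, since one real quadratic equation can define a single point. It is supplied by the next lemma.

**Lemma 3 (Patches).** *Let $(P_t)_{t\in\Omega}$ be an affine family, let $f(t)=\Gamma(P_t)$, and let $d<n$. Suppose that one of the following holds:*

- *(a) $\Gamma$ is $(d,m)$-elicitable;*
- *(b) $\Gamma$ is convexly $(d,m)$-elicitable;*
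- *(c) $d=1$, $\Gamma$ is scalar $m$-elicitable, and $f$ is $C^1$.*

*Then every nonempty open subset of $\Omega$ contains a $(d,m)$-patch on which $f$ is constant.*

We use this in two main ways. First, a patch contains an algebraic arc. If $f$ is constant on no such arc, then $d\ge n$, whatever the value of $m$. Second, a patch constrains the derivatives of $f$ of order $m+1$.

**Lemma 4 (Taylor obstruction).** *Let $f$ be $C^\infty$ and constant on a $(d,m)$-patch $Z$. Put $B=2(d+1)^{m+1}$. There is $t^0\in Z$ such that the homogeneous Taylor term $f_{m+1}$ of degree $m+1$ at $t^0$ satisfies*
$$\dim\{\tau\in\mathbb C^n:\nabla f_{m+1}(\tau)=0\}\ge n-2mB.$$
*At any point of $Z$ where $V_1,\dots,V_d$ have linearly independent gradients, the same bound holds with $B=d$.*

These lemmas are proved in Appendices B and C. In the proof of Theorem 1, Lemma 4 shows that there are finitely many knots, and the argument with arcs gives the exact count.

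### 4.1 Entropy, norms and central moments

Any statistic on $\Delta_N$ can be learned with $N-1$ reports, by eliciting the distribution itself with the squared loss. For entropy this cannot be improved.

**Theorem 3 (Entropy).** *Let $H(p)=-\sum_ip_i\log p_i$ on $\Delta_N$. Then $d_m(H)=N-1$ for every $m$.*

Next let $\Gamma_\alpha(p)=\sum_ip_i^\alpha$, which is equivalent to the $\alpha$-norm and, for $\alpha\ne1$, to the Rényi entropy of order $\alpha$. For $\alpha\in\{2,\dots,m\}$ it is a collision probability, so one report suffices. With even one observation too few, the number of reports must grow with $N$.

**Theorem 4 (Norms).** *Let $\alpha>0$ with $\alpha\notin\{1,\dots,m\}$. Then*
$$d_m(\Gamma_\alpha)\ge\Big(\frac{N-2}{4m}\Big)^{1/(m+1)}-1.$$
*If the $d$ identification equations in Definition 2 have linearly independent gradients along the simplex at some point of some level set, then $d\ge(N-2)/(2m)$.*

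**Theorem 5 (Central moments).** *Let $\mu_j(P)=\mathbb E(Y-\mathbb EY)^j$ on $\mathcal D$, with $j\ge2$. Then $d_m(\mu_j)=2$ for $2\le m<j$, and $d_m(\mu_j)=1$ for $m\ge j$.*

The proofs are in Appendix E.

### 4.2 Convex losses and direct elicitation

Our lower bounds on $d_m$ use elicitability only through Lemma 3, and only on families where $f$ is $C^1$. They therefore extend to Definition 3.

**Theorem 6 (Other losses).** *Each lower bound on $d_m(\Gamma)$ in Theorems 1, 3, 4 and 5 is also a lower bound on any $d$ for which $\Gamma$ is convexly $(d,m)$-elicitable. Whenever that bound exceeds one, $\Gamma$ is not scalar $m$-elicitable.*

In particular, the characterization by means and quantiles extends to any number of observations.

**Corollary 1.** *A nonconstant $T_g$ is itself elicited by an $m$-observation loss if and only if $g$ is a polynomial of degree at most $m$ or a step function with one jump.*

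*Proof.* Since $T_g$ is continuous, necessity follows from Theorems 1 and 6. For a polynomial, use Theorem 2 with $k=0$. For a step function with one jump, $T_g$ is an invertible affine function of a quantile. ∎

## 5 DISCUSSION

We gave a method for lower bounds with several reports and several observations. It yields the complete frontier for rank-weighted statistics and for Shannon entropy, and the frontier of central moments for $m\ge2$.

Some questions remain. Theorem 4 is tight up to a factor $O(m)$ under its rank condition, but without that condition we prove only a polynomial bound. The loss in Algorithm 1 is generally not convex, and we do not claim that convex losses attain Theorem 1. Finally, our results concern exact elicitation. Approximating $g$ uniformly by piecewise polynomials gives upper bounds for approximate elicitation, and it would be interesting to know when they are optimal.

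## Appendix

### Standard facts

**(F1)** A semialgebraic set is a finite union of manifolds, each the image of an open cube under a real-analytic diffeomorphism with algebraic coordinates. Its dimension is the largest dimension of these manifolds (Bochnak et al., 1998, Chapter 2). In particular, a patch contains an *algebraic arc*: a curve with real-analytic, algebraic coordinates and nonzero velocity.

**(F2)** The $\delta$-neighborhood of a bounded semialgebraic set of dimension $j$ in $\mathbb R^n$ has volume $O(\delta^{n-j})$ as $\delta\to0$ (Yomdin and Comte, 2004).

**(F3)** Let $C\subset\mathbb R^n$ be a cube and let $d\le n$. There is $c>0$ such that every continuous map $C\to\mathbb R^d$ has a fiber whose $\delta$-neighborhood has volume at least $c\delta^d$ for all $0<\delta<1$. This is Gromov's (2003) Gaussian waist inequality, transferred to the cube by the coordinatewise Gaussian distribution function; see Klartag (2017).

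## A Proofs of Lemma 2, Theorem 2 and the upper bound in Theorem 1

*Proof of Lemma 2.* Let $\nu(x)$ be the number of observations exceeding $x$. Then
$$b_{\nu(x)}=b_0+\sum_{i=1}^m(b_i-b_{i-1})\,\mathbb I(Y_{[i]}>x),$$
so $W_\pi(a,Y)=\int_0^ab_{\nu(x)}\,dx$. The variable $\nu(x)$ is binomial with parameters $m$ and $S_P(x)$. Hence $\mathbb E\,b_{\nu(x)}=\pi(S_P(x))$, and Fubini's theorem gives the claim. ∎

*Proof of Theorem 2.* Write $S=S_P$ and $E_j=\int_{q_j}^{a_j}(u_j-S(x))\,dx$. Since $S$ is strictly decreasing, $E_j$ is the integral of $|u_j-S|$ over the interval between $q_j$ and $a_j$. It is therefore positive unless $a_j=q_j$.

We have $S(x)>u_j$ exactly when $x<q_j$. By Lemma 2,
$$e:=\mathbb EA(a,Y)-z^*=\sum_{j=1}^k\int_{q_j}^{a_j}\pi_j(S(x))\,dx,\qquad |e|\le\Lambda\sum_jE_j.$$
The function $a\mapsto u_ja+\mathbb E(Y_1-a)_+$ has derivative $u_j-S(a)$, so it increases by $E_j$ from $q_j$ to $a_j$. The difference of risks in the theorem is thus
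$$(z-z^*)^2-2ze+(2M\Lambda+1)\sum_jE_j.$$
The inequality follows from $|z|\le M$. The report $(q,z^*)$ is feasible because $|z^*|\le M$. ∎

*Upper bound in Theorem 1.* The map $P\mapsto(q,T_{g^\circ}(P))$ is continuous, as each coordinate is a rank-weighted statistic. It is identified by the $k+1$ functions $\mathbb I(y_1>a_j)-u_j$ and $A(a,y)-z$. It is elicited by Theorem 2 and determines $T_g$ by (1).

If $g$ is a step function, then $g^\circ$ is constant. We drop the report $z$ and keep only the quantile terms of the loss, which leaves $k$ reports. ∎

## B Proof of Lemma 3

Inside the given open set, choose an $n$-dimensional simplex $\Sigma$ and an open box $O\subset\Sigma$. Let $P^{(0)},\dots,P^{(n)}$ be the distributions at the vertices of $\Sigma$. Expanding the product measure gives
$$P_t^m=\sum_{I\in\{0,\dots,n\}^m}\beta_I(t)\,P^{(I_1)}\otimes\dots\otimes P^{(I_m)},\tag{2}$$
where $\beta_I$ is a product of $m$ barycentric coordinates. The $\beta_I$ have degree at most $m$, are nonnegative on $\Sigma$, and sum to one. Each product measure in (2) is dominated by a multiple of $P_t^m$ at the barycenter, so all the expectations below are finite.

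If $d=0$, then $f$ is constant and $O$ is a patch. Assume that $d\ge1$.

**Case (a).** Apply (F3) to $t\mapsto\hat\Gamma(P_t)$ on a cube inside $O$, and let $r$ be the value on the resulting fiber. The set $Z=\{t\in O:\hat\Gamma(P_t)=r\}$ is the zero set of $t\mapsto\mathbb E_{P_t^m}v_r$. By (2), this map consists of $d$ polynomials of degree at most $m$. Comparing (F2) with (F3) gives $\dim Z\ge n-d$. On $Z$ we have $f=\psi(r)$.

**Case (b).** Here minimizers may be nonunique and need not vary continuously. We smooth the loss, find a large fiber, and pass to the limit.

Write $L(r,t)=L(r,P_t)$. By (2), $L(r,t)=\sum_I\beta_I(t)L_I(r)$ with finite convex functions $L_I$. For each integer $R$, the set of $t\in O$ for which some minimizer has norm at most $R$ is relatively closed. These sets cover $O$. By Baire's theorem, one of them contains a closed cube $C$. Fix the corresponding $R$, and put $\chi(r)=(\|r\|-R)_+^2$.

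Let $L_I^\epsilon$ be the mollification of $L_I$ at scale $\epsilon$. It is smooth and convex, and tends to $L_I$ locally uniformly. Define
$$L^\epsilon(r,t)=\sum_I\beta_I(t)L_I^\epsilon(r)+\epsilon\|r\|^2+\chi(r).$$
This function is differentiable and strongly convex in $r$. For small $\epsilon$ and every $t\in C$, its values on $\|r\|=R+1$ exceed $\min L(\cdot,t)+1/2$, while it takes a smaller value somewhere in $\|r\|\le R$. Its unique minimizer therefore has norm at most $R+1$, and is continuous in $t\in C$.

By (F3), there is a point $r^\epsilon$ for which
$$Z^\epsilon=\{t\in C:\nabla_rL^\epsilon(r^\epsilon,t)=0\}$$
has $\delta$-neighborhoods of volume at least $c\delta^d$. The constant $c$ does not depend on $\epsilon$.

The $L_I$ are locally Lipschitz. Along a sequence $\epsilon\to0$, we may thus assume that $r^\epsilon\to r$ and $\nabla L_I^\epsilon(r^\epsilon)\to\xi_I$. Taking limits in the subgradient inequality gives $\xi_I\in\partial L_I(r)$. The polynomials defining $Z^\epsilon$ converge uniformly on $C$ to
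$$V(t)=\sum_I\beta_I(t)\xi_I+\nabla\chi(r).$$
By compactness, $Z^0=\{t\in C:V(t)=0\}$ is nonempty, and for each $\delta$ its $\delta$-neighborhood eventually contains $Z^\epsilon$. Its $2\delta$-neighborhood therefore has volume at least $c\delta^d$. By (F2), $\dim Z^0\ge n-d$.

For $t\in Z^0$, the point $r$ minimizes $L(\cdot,t)+\chi$. Since $L(\cdot,t)$ has a minimizer at which $\chi$ vanishes, we get $\chi(r)=0$ and hence $\nabla\chi(r)=0$. Consequently $V(t)\in\partial_rL(r,t)$ for every $t\in O$. The report $r$ is thus optimal throughout the patch $\{t\in O:V(t)=0\}$, and $f=\psi(r)$ there.

**Case (c).** If $\nabla f$ vanishes on $O$, take $V_1=0$. Otherwise, use $f$ as one coordinate of a $C^1$ chart that identifies an open set $U\subset O$ with a box. Let $U_s=\{t\in U:f(t)=s\}$ denote its slices.

Let $\hat\Gamma$ be the continuous scalar map of Definition 3, viewed as a function on $U$. It determines $f$, so each of its level sets lies in one slice. Its range is a nondegenerate interval. The level set of an interior value disconnects $U$, whereas a proper subset of a slice does not. Every such level set is therefore a whole slice.

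Fix an interior value $r$, with level set $U_s$. By continuity, each sufficiently close slice $U_{s'}$ is also the level set of an interior value $r'$. For $s'\ne s$, the polynomial $L(r',P_t)-L(r,P_t)$ is positive on $U_s$ and negative on $U_{s'}$. Normalize its coefficient vector and take a subsequential limit as $s'\to s$. We obtain a nonzero polynomial of degree at most $m$ that vanishes on $U_s$.

Choose such a polynomial $V_1$ of least degree. One of its partial derivatives is a nonzero polynomial of lower degree, so $\nabla V_1\ne0$ at some point of $U_s$. Near that point, $\{V_1=0\}$ is a smooth hypersurface containing the hypersurface $U_s$. The two coincide in a small box, which gives the patch. ∎

## C Proof of Lemma 4

The argument writes $f_{m+1}$ as a short sum of products. The least length of such a sum is known as Schmidt rank or strength, and its relation to critical points is classical (Schmidt, 1985; Ananyan and Hochster, 2020).

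By Lemma 5 below, there are $t^0\in Z$ and at most $B$ polynomials $G_j$ of degree at most $m$ with the following properties. They vanish at $t^0$, their gradients there are independent, and their common zeros near $t^0$ lie in $Z$. For the last assertion of Lemma 4, take $G_j=V_j$ instead.

Complete the $G_j$ to a smooth local coordinate system. The function $f-f(t^0)$ vanishes where these coordinates vanish. Hadamard's lemma gives smooth functions $\lambda_j$ such that
$$f-f(t^0)=\sum_j\lambda_jG_j$$
near $t^0$. Let a second subscript denote the degree of a homogeneous Taylor term at $t^0$. Each $G_j$ has terms only in degrees $1,\dots,m$. Hence
$$f_{m+1}=\sum_j\sum_{b=1}^m\lambda_{j,m+1-b}\,G_{j,b}.$$
There are at most $2mB$ factors on the right, and all vanish at the origin. By Krull's height theorem, their common zero set in $\mathbb C^n$ has dimension at least $n-2mB$. By the product rule, $\nabla f_{m+1}$ vanishes on that set. ∎

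**Lemma 5.** *Every $(d,m)$-patch $Z$ has a point $t^0$ and at most $2(d+1)^{m+1}$ polynomials of degree at most $m$ that vanish at $t^0$, have independent gradients there, and have all their common zeros near $t^0$ in $Z$.*

*Proof.* By (F1), $Z$ contains a manifold of dimension at least $n-d$. A tangent space to it projects onto some set of $n-d$ coordinates. Write $t=(x,w)$ with $x\in\mathbb R^{n-d}$ consisting of those coordinates. Then the projection of $Z$ to $x$ has nonempty interior.

Expand the defining polynomials in the remaining $d$ variables:
$$V_i(x,w)=\sum_{|\kappa|\le m}V_{i,\kappa}(x)\,w^\kappa.$$
The polynomial map $\Phi=(V_{i,\kappa})_{i,\kappa}$ has $d\binom{m+d}{m}$ coordinates, each of degree at most $m$. Its Jacobian attains its largest rank on a dense open set. Choose $t^0=(x^0,w^0)\in Z$ with $x^0$ in that set.

By the constant rank theorem, the set $\{\Phi(x)=\Phi(x^0)\}$ is defined near $x^0$ by a subset of these equations with independent gradients. Add the $d$ equations $w=w^0$. The gradients remain independent, and every nearby solution has $V_i(x,w)=V_i(x^0,w^0)=0$. The number of equations is at most
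$$d+d\binom{m+d}{m}\le d+d(d+1)^m\le2(d+1)^{m+1}.\qquad∎$$

## D Proof of the lower bound in Theorem 1

Suppose that $T_g$ is $(d,m)$-elicitable. We use two families of the following form.

Let $w$ be a continuous positive function on $[0,1]$ with integral one. Let $S_0$ be the inverse of $s\mapsto\int_s^1w$. Choose disjoint open intervals $J_i\subset(0,1)$ and functions $\varphi_i\in C_c^\infty(J_i)$. Put
$$S_t(x)=S_0(x)+\sum_it_i\varphi_i(S_0(x)).$$
For small $t$, this is the survival function of a distribution $P_t\in\mathcal D$. Its density is $\big(1+\sum_it_i\varphi_i'(S_0)\big)/w(S_0)$, so the family is affine. Substituting $s=S_0(x)$ gives
$$f(t):=T_g(P_t)=\text{const}+\sum_ih_i(t_i),\qquad h_i(t)=\int_{J_i}g(s+t\varphi_i(s))\,w(s)\,ds.\tag{3}$$

**Step 1: there are finitely many knots.** Suppose that $k_m(g)=\infty$, and choose $n>4m(d+1)^{m+1}$. Take $w=1$ and disjoint intervals $J_1,\dots,J_n$ around distinct $m$-knots.

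By Lemma 6 below, the $h_i$ are smooth near zero, and we can choose the $\varphi_i$ so that $h_i^{(m+1)}(0)\ne0$. Restrict $t$ to a box on which these derivatives remain nonzero. At every point $t^0$ of that box,
$$f_{m+1}(\tau)=\sum_{i=1}^n\frac{h_i^{(m+1)}(t_i^0)}{(m+1)!}\,\tau_i^{m+1}.$$
The gradient of this form vanishes only at the origin of $\mathbb C^n$. Lemmas 3 and 4 give $n\le4m(d+1)^{m+1}$, a contradiction.

**Step 2: each knot costs one report.** Let $u_1,\dots,u_k$ be the $m$-knots. Choose disjoint intervals $J_j\ni u_j$, and take $\varphi_j=1$ near $u_j$.

If $g$ is not a step function, one of its pieces is nonconstant. In this case, shrink the $J_j$ if necessary and add a disjoint interval $J_0$ on which $g$ is a polynomial with nonvanishing derivative. Take a nonzero $\varphi_0\ge0$. Then $h_0$ is a polynomial with $h_0'(0)=\int g'\varphi_0w\ne0$, so it is strictly monotone near zero.

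The family has $n=k$ parameters for a step function and $n=k+1$ otherwise. We must show that $d\ge n$.

Say that a function on an interval has *exact order $b$* if it is $C^b$, but is not $C^{b+1}$ on any subinterval. Such functions exist for every $b\ge0$: integrate a continuous nowhere differentiable function $b$ times. They can be made positive by adding a constant.

Let $\nu_j\in\{0,\dots,m\}$ be the order of vanishing at $u_j$ of the difference between the two adjacent pieces of $g$. Choose $w$ to have exact order $j(m+1)-\nu_j-1$ near $u_j$. Extend it continuously and positively to $[0,1]$, and normalize it. By Lemma 7 below, $h_j$ has exact order $j(m+1)$ near zero. Restrict $t$ to a box where all these properties hold.

Suppose that $d<n$. By Lemma 3 and (F1), $f$ is constant along a smooth arc $\gamma$ with nonzero velocity. After shortening the arc, each coordinate $\gamma_j$ is either constant or a diffeomorphism onto an interval.

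If some $\gamma_j$ with $j\ge1$ is nonconstant, take the least such $j$. Equation (3) expresses $h_j\circ\gamma_j$ as a constant minus the other terms. Each of those terms is constant, smooth, or of class $C^{(j+1)(m+1)}$. Composing with $\gamma_j^{-1}$ shows that $h_j$ is $C^{j(m+1)+1}$ on an interval. This contradicts its exact order.

Hence $\gamma_1,\dots,\gamma_k$ are constant. If the coordinate $\gamma_0$ is present, it is also constant, because $h_0$ is strictly monotone. This contradicts the nonzero velocity. ∎

### D.1 Lemmas for Theorem 1

**Lemma 6.** *Let $J\subset(0,1)$ be an open interval and let $g$ be bounded and Borel. For $\varphi\in C_c^\infty(J)$, the function $h(t)=\int_Jg(s+t\varphi(s))\,ds$ is $C^\infty$ near zero. If $h^{(m+1)}(0)=0$ for every such $\varphi$, then $g$ is a polynomial of degree at most $m$ on $J$.*

*Proof.* For small $t$, the map $s\mapsto s+t\varphi(s)$ is a diffeomorphism of $J$. Its inverse $\sigma(\cdot,t)$ is jointly smooth, and is the identity outside a fixed compact subset of $J$. Hence
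$$h(t)=\int_Jg(v)\,\partial_v\sigma(v,t)\,dv$$
is smooth. For $j\ge1$ we have
$$h^{(j)}(0)=(-1)^j\int_Jg\,(\varphi^j)^{(j)}.$$
For smooth $g$, this follows by differentiation and integration by parts. Both sides are integrals of $g$ against fixed bounded functions, so approximation in $L^1$ extends it to all bounded Borel $g$.

Suppose that this expression vanishes for $j=m+1$ and every $\varphi$. Polarization gives
$$\int_Jg\,(\varphi_0\cdots\varphi_m)^{(m+1)}=0$$
for all test functions $\varphi_0,\dots,\varphi_m$. Choose $\varphi_1,\dots,\varphi_m$ equal to one on the support of $\varphi_0$. Then the distributional derivative $g^{(m+1)}$ vanishes on $J$, which proves the claim. ∎

**Lemma 7.** *Suppose that $g(s)=\pi(s)+D(s)\,\mathbb I(s>u)$ on an open interval $J\ni u$, where $\pi$ and $D$ are polynomials and $D\not\equiv0$. Let $\nu\ge0$ be the order of vanishing of $D$ at $u$. Let $\varphi\in C_c^\infty(J)$ equal one near $u$, and let $w$ be continuous on $[0,1]$ with exact order $a$ near $u$. Then*
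$$h(t)=\int_Jg(s+t\varphi(s))\,w(s)\,ds$$
*has exact order $a+\nu+1$ near zero.*

*Proof.* For small $t$, we have $s+t\varphi(s)>u$ exactly when $s>u-t$. The contribution of $\pi$ is a polynomial in $t$. So is $\int_{J\cap(u,1)}D(s+t\varphi(s))w(s)\,ds$. Up to a polynomial, $h(t)$ therefore equals
$$\int_{u-t}^uD(s+t)\,w(s)\,ds=\int_0^tD(u+t-v)\,\omega(v)\,dv=\sum_{i=\nu}^{\deg D}D^{(i)}(u)\,(\mathcal I^{i+1}\omega)(t).$$
Here $\omega(v)=w(u-v)$, and $\mathcal I$ denotes integration from zero. The last equality uses Taylor's formula for $D$ and Cauchy's formula for repeated integration.

The first term has a nonzero coefficient and exact order $a+\nu+1$. All remaining terms are $C^{a+\nu+2}$. ∎

## E Proofs of Theorems 3, 4 and 5

*Proof of Theorem 3.* Regard $\Delta_N$ as an affine family with $n=N-1$. If $d<n$, Lemma 3 and (F1) give a nonconstant algebraic arc $p(s)$ in $\Delta_N$ with
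$$\sum_ip_i(s)\log p_i(s)=c.\tag{4}$$
We show that no such arc exists.

The finitely many algebraic functions $p_i$ extend to nonzero meromorphic functions on a common compact connected Riemann surface $X$. For $z\in X$, let $o(z)\in\mathbb Z^N$ list their orders at $z$. Let $E\subseteq\mathbb R^N$ be the span of these vectors.

Continue (4) analytically to a punctured neighborhood of $z$, along a path avoiding all zeros and poles. Then continue it once around $z$. Each $p_i$ is unchanged, and $\log p_i$ increases by $2\pi\sqrt{-1}\,o_i(z)$. Subtracting the two identities gives $\sum_io_i(z)p_i=0$ near $z$, and hence on all of $X$. On the original arc, $p(s)$ is therefore orthogonal to $E$. So is $p'(s)$.

Now let $a\in\mathbb Z^N$ be orthogonal to $E$. The function $\prod_ip_i^{a_i}$ has no zeros or poles on $X$, so it is constant. Its logarithmic derivative gives $\sum_ia_ip_i'/p_i=0$. Since $E$ is spanned by integer vectors, so is $E^\perp$. The real vector $(p_i'(s)/p_i(s))_i$ thus belongs to $E$.

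Taking its inner product with $p'(s)$ yields
$$\sum_i\frac{p_i'(s)^2}{p_i(s)}=0.$$
All $p_i(s)$ are positive, so $p'(s)=0$, a contradiction. ∎

*Proof of Theorem 4.* Both bounds are immediate when $d\ge N-1$, so let $d<n=N-1$. At any $p\in\Delta_N$, the Taylor term of $\Gamma_\alpha$ of degree $m+1$ is
$$\sum_{i=1}^Na_i\tau_i^{m+1}\quad\text{on the hyperplane }\sum_i\tau_i=0,\qquad a_i=\binom{\alpha}{m+1}p_i^{\alpha-m-1}\ne0.$$
At a critical point on this hyperplane, the numbers $a_i\tau_i^m$ are all equal. Such points lie on finitely many complex lines, so the critical set has dimension at most one.

Lemmas 3 and 4 now give $N-1-2mB\le1$. Taking $B=2(d+1)^{m+1}$ proves the first bound. Under the rank condition, the implicit function theorem shows that the level set is a patch near the given point. Taking $B=d$ there proves the second bound. ∎

*Proof of Theorem 5.* The binomial expansion writes $\mu_j$ as a polynomial of degree $j$ in the raw moments. Using a different observation for each factor gives an unbiased estimator from $j$ observations. For $m\ge j$, the squared difference between the report and this estimator elicits $\mu_j$, and the difference itself identifies it. Since $\mu_j$ is continuous and nonconstant, $d_m(\mu_j)=1$.

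For $m\ge2$ we use double sampling, as in Baird (1995). Put
$$v_{a,z}(y)=\big(y-a,\ (y-a)^j-z\big).$$
This identifies the continuous map $P\mapsto(\mathbb EY,\mu_j(P))$. The loss $\langle v_{a,z}(y_1),v_{a,z}(y_2)\rangle$ has risk $\|\mathbb Ev_{a,z}\|^2$, so it elicits the same map. Hence $d_m(\mu_j)\le2$.

Finally, suppose that one report suffices. Consider polynomial densities of degree at most $j$ near the uniform density. The Gram matrix of $1,y,\dots,y^j$ is invertible, so their raw moments $t_1,\dots,t_j$ are affine coordinates. In these coordinates,
$$\mu_j=t_j+\theta(t_1,\dots,t_{j-1}),$$
where $\theta$ is a polynomial of degree $j$ with leading term $(-1)^{j-1}(j-1)t_1^j$.

Lemma 3 gives a $(1,m)$-patch on which $\mu_j=c$. Its defining polynomial $V$ is nonzero, because $\mu_j$ is not constant on an open set. By (F1), the patch contains a relatively open part of the graph $t_j=c-\theta$. The polynomial $V(t_1,\dots,t_{j-1},c-\theta)$ therefore vanishes identically. Thus $t_j+\theta-c$ divides $V$, and $m\ge\deg V\ge j$. ∎
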